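# An AIC–BIC Inequality and a Speed Limit for Double Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-parameterized models, the Gibbs-based Akaike Information Criterion (AIC) can exhibit double descent while the Gibbs-based Bayesian Information Criterion (BIC) does not. We prove that the two criteria nevertheless obey a common inequality. As a function of the sample size $n$, the squared increment of the expected AIC, suitably scaled, plus the second difference of $n$ times the expected BIC is at most $A/n$. The inequality holds for every prior, with no convexity or correct specification, and $A$ does not depend on the number of parameters. It requires a bounded loss and one continuous coordinate of the data along which a sample becomes uninformative.

It follows that one more sample raises the expected log-loss of the posterior predictive distribution by at most $A/n$. Between $N$ and $2N$ samples, the learning curve of this predictor has total variation $O(1)$, and that of a single posterior draw has total variation $O(\sqrt N)$. Both orders are optimal. Without continuity, even the predictive curve can have total variation of order $N$. We also show that an increment of the BIC upper-bounds the expected predictive loss, up to a vanishing error, at every sample size.

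## 1 Introduction

Classical learning curves decrease smoothly with the number of samples, and the number of parameters determines the penalties of both AIC and BIC. Neither property survives over-parameterization. The test loss can peak and descend again [3], more data can hurt [4], and marginal likelihood can disagree with generalization [11].

Chen, Bu and Wornell [1] study this disagreement through the Gibbs algorithm. Their $\mathrm{AIC}^+$ measures the population risk of one posterior draw, and their $\mathrm{BIC}^\pm$ measure the marginal likelihood. In random feature (RF) models, they observe double descent in the first criterion but not in the second. They leave general over-parameterized architectures aside. Experiments with deep networks show a related contrast: Bayesian model averaging suppresses peaks that individual models display [9, 10].

These observations raise two questions. Is there a relation between AIC and BIC that holds for arbitrary architectures? Does Bayesian averaging limit double descent even when the prior and the model are wrong?

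We answer both for the dependence on the sample size. Let the loss take values in $[0,B]$, and write $R_n=\mathbb E[\mathrm{AIC}^+]$ and $F_n=n\,\mathbb E[\mathrm{BIC}^\pm]$. Under a continuity condition on the data,

$$
\frac{4}{B^2}\,(R_{n+1}-R_n)^2+\big(F_{n+1}-2F_n+F_{n-1}\big)\le\frac An .
\tag{1}
$$

The second term is the change in the expected test log-loss of the posterior predictive distribution. This loss may therefore fall abruptly, but it can rise only slowly. Every abrupt change in AIC, upward or downward, must be accompanied by a fall in the predictive loss.

Our contributions are as follows.

1. We prove (1) with an explicit constant (Theorem 1). We extend it, with a weaker rate, to data that never come close to being uninformative (Theorem 2). The results cover robust regression with any bounded network, bias-free ReLU networks with squared or cross-entropy loss, and any bounded loss with randomly weighted samples.
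2. We show that the conditional marginal likelihood bounds the expected predictive loss at every sample size and estimates it at most sample sizes (Theorem 3).
3. We prove a converse (Theorem 4). Within a fixed range of values and up to constants, every slowly rising predictive curve occurs, together with an *arbitrary* AIC curve at resolution $\sqrt n$.
4. We show that continuity cannot simply be dropped. For discrete data, the predictive loss can oscillate by a constant amount from one sample to the next (Theorem 5).

**Related Work.** When the data distribution is itself drawn from the prior, the averaged Bayesian learning curve is monotone. For other cases, see the survey [6], which identifies no universal shape. Misspecified Bayesian regression can have broad peaks [8], and mismatched Gaussian processes can have many maxima [7]. For linear regression, the pattern of ascents and descents in the dimension can be prescribed [5]. Classifiers can be made monotone by modifying the algorithm [16]. We instead constrain the curves of the Gibbs algorithm itself. We know of no earlier dimension-free bound on their rate of ascent for arbitrary priors and misspecified nonconvex models.

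The identity between predictive loss and free-energy increments is classical [14]. PAC-Bayes bounds control the Gibbs risk by the full marginal likelihood [13]. The conditional marginal likelihood is studied in [11, 12]. Its expectation averages the predictive losses at *earlier* sample sizes, and our results transfer this average to the final posterior.

Our proof has a Gaussian precursor in spin glass theory. There, convexity of the free energy in a noise amplitude yields a one-sided curvature bound in the variance; see, e.g., [15]. We transfer this idea to the number of samples by integration by parts and analytic continuation. The example for Theorem 5 is a lattice version of the quasi-stationary particle systems of [17].

## 2 Preliminaries

Let $Z_1,Z_2,\dots$ be i.i.d. with law $P_Z$. Let $\pi$ be an arbitrary prior on a measurable parameter space $\mathcal W$, and let $\ell(w,z)\in[0,B]$ be a measurable loss. The empirical and population risks are

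$$
L_E(w,z^n)=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad L_P(w)=\mathbb E\,\ell(w,Z).
$$

The Gibbs algorithm with inverse temperature $\beta=n$ draws $\hat W$ from

$$
P^*_{\hat W|z^n}(dw)=\frac{e^{-nL_E(w,z^n)}\,\pi(dw)}{m(z^n)},
\qquad m(z^n)=\int e^{-nL_E(w,z^n)}\,\pi(dw).
$$

For log-loss, these are the Bayesian posterior and the marginal likelihood. Rescaling $\ell$ covers every $\beta$ proportional to $n$. We write $\langle\cdot\rangle_n$, $\mathrm{Var}_n$ and $\mathrm{Cov}_n$ for posterior moments given $Z^n$.

### 2.1 Gibbs-based Criteria and Learning Curves

The criteria of [1] are

$$
\begin{aligned}
\mathrm{AIC}^+&=L_E(\hat W,Z^n)+\tfrac1n I_{\mathrm{SKL}}(\hat W;Z^n),\\
\mathrm{BIC}^+&=L_E(\hat W,Z^n)+\tfrac1n D(P^*_{\hat W|Z^n}\|\pi),\\
\mathrm{BIC}^-&=\mathbb E_\pi L_E(W,Z^n)-\tfrac1n D(\pi\|P^*_{\hat W|Z^n}).
\end{aligned}
$$

Here $I_{\mathrm{SKL}}$ is the symmetrized KL information. By [2], $I_{\mathrm{SKL}}/n$ equals the expected generalization error. Substituting the posterior density shows that both $\mathrm{BIC}^-$ and the posterior mean of $\mathrm{BIC}^+$ equal $-\frac1n\log m(Z^n)$ [1]. Hence

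$$
R_n\triangleq\mathbb E\langle L_P\rangle_n=\mathbb E[\mathrm{AIC}^+],
\qquad
F_n\triangleq-\mathbb E\log m(Z^n)=n\,\mathbb E[\mathrm{BIC}^\pm],
$$

with $F_0=0$. The *predictive loss* is

$$
G_n\triangleq F_{n+1}-F_n=-\mathbb E\log\big\langle e^{-\ell(\cdot,Z_{n+1})}\big\rangle_n\in[0,B].
$$

For log-loss, $G_n$ is the expected test loss of the Bayesian model average, whereas $R_n$ is that of one posterior draw.

### 2.2 Uninformative Samples

We write a sample as $z=(v,t)$, where $v$ is arbitrary and $t$ lies in a real interval containing $0$. Both of our assumptions require that

$$
\ell(w,v,0)\ \text{does not depend on } w. \tag{2}
$$

A sample with $t=0$ thus leaves the posterior unchanged. The learner need not know this decomposition.

**Assumption 1.** Condition (2) holds, and $\ell(w,v,t)=\ell(w,v,0)+\int_0^t\dot\ell(w,v,s)\,ds$ for a bounded measurable $\dot\ell$. Given $V=v$, the variable $T$ has a density $\rho(t|v)$. For a measurable $\lambda$ with $\sup_w\dot\ell-\inf_w\dot\ell\le2\lambda(v,t)$,

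$$
A\triangleq\mathbb E\int\frac{\lambda(V,t)^2H(t|V)^2}{\rho(t|V)}\,dt<\infty .
$$

Here $H(t|v)=\mathbb P(T>t|v)$ for $t>0$, $H(t|v)=-\mathbb P(T<t|v)$ for $t<0$, and $0/0=0$.

**Assumption 2.** Condition (2) holds and $t\in[0,1]$. For some $r,M>0$, every function $\ell(w,v,\cdot)$ extends analytically to $\Omega_r=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<r\}$, with modulus at most $M$. For some $c>0$, one of the following holds for all $v$.

- (a) The law of $T$ given $V=v$ dominates $c\,dt$ on some interval of length $c$.
- (b) The law of $T$ given $V=v$ dominates $c\,t^{d-1}dt$ on $[0,1]$, where $d\ge1$ is fixed.

In case (a), $T$ may be bounded away from zero. Neither assumption involves the prior or any regularity in $w$.

**Robust regression.** Let $\{g_w\}$ be any class of predictors with $|g_w|\le D$, and let $\ell=\varrho(y-g_w(x))$. Suppose $\varrho$ is $K$-Lipschitz and constant outside $[-c,c]$, as for Tukey's loss or the clipped squared loss. Suppose also that $Y$ given $X$ has a density of at least $\rho_0$ on $[-D-c,D+c]$. This holds for a bounded regression function with Gaussian noise. With $v=x$ and $t=y-D-c$, Assumption 1 holds with $A\le2(D+c)K^2/\rho_0$.

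**Homogeneous networks.** Let $g_w$ be a bias-free ReLU network of any depth and width, for example a ReLU RF model. Suppose $\|x\|\le1$, the labels are bounded, and $\|g_w(x)\|\le D\|x\|$ for all $w\in\mathcal W$. Take $t=\|x\|$ and $v=(x/\|x\|,y)$. The squared and cross-entropy losses then satisfy (2) and the analyticity condition. Case (a) asks that the input norm have some continuous spread given the direction and label. Case (b) holds if the density of $X$ given $Y$ is bounded above and below on the unit ball of $\mathbb R^d$.

**Weighted samples.** Let $\ell=t\,\ell_0(w,v)$, where $\ell_0\in[0,1]$ is any loss, $V$ has any distribution, and $T$ is an independent weight. If $T$ is uniform on $[0,b]$, Assumption 1 holds with $A=b^2/12$. If $T$ is uniform on $[1-\eta,1]$, Assumption 2(a) holds for every $\eta\in(0,1)$.

## 3 The AIC–BIC Inequality

### 3.1 The Sharp Form

**Theorem 1** (proved in Appendix A). *Under Assumption 1, for every prior and every $n\ge1$,*

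$$
\frac4{B^2}(R_{n+1}-R_n)^2+(G_n-G_{n-1})\le\frac An .
$$

*The same holds with $(R_{n+1}-R_n)/B$ replaced by the total variation distance between the marginal laws of $\hat W$ at sample sizes $n$ and $n+1$.*

*Sketch of Proof.* Adding a sample amounts to moving its coordinate $t$ from $0$ to $T$. Integration by parts converts this finite move into an infinitesimal tilt by a score $X_i$. The second difference of $F_n$ becomes $-\mathbb E\,\mathrm{Cov}_{n+1}(X_1,X_2)$. The increment of $R_n$ becomes $-\mathbb E\,\mathrm{Cov}_{n+1}(L_P,\bar X)$, where $\bar X$ is the average score. Exchangeability and the Cauchy–Schwarz inequality give the result. ∎

**Corollary 1.** *Under Assumption 1, for all $m\ge n\ge1$ and $N\ge1$,*

$$
G_m-G_n\le A\log\frac mn, \tag{3}
$$

$$
\sum_{n=N}^{2N-1}|G_{n+1}-G_n|\le B+2A\log2,
\qquad
\sum_{n=N}^{2N-1}|R_{n+1}-R_n|\le\frac B2\sqrt{(A+B)N}. \tag{4}
$$

*Proof.* Summing Theorem 1 gives (3). The positive increments of $G$ on $[N,2N]$ total at most $A\log2$, and the negative ones total at most $B$ more in absolute value. Telescoping also gives $\sum_{n=N}^{2N-1}(R_{n+1}-R_n)^2\le B^2(A+B)/4$. Now apply Cauchy–Schwarz. ∎

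Thus each doubling of the sample size contains $O(1)$ peaks of a given height for the Bayesian model average, and $O(\sqrt N)$ for a posterior draw. Section 5 shows that this separation is real.

### 3.2 Extension by Analytic Continuation

Under Assumption 2, the constant $A$ can be infinite. However, the effect of a sample on the marginal likelihood is analytic in $t$, uniformly over priors. Its values on the support of the data therefore control its value at $t=0$.

From now on, $C$ denotes a constant depending only on $B$ and the constants in the relevant assumption.

**Theorem 2** (proved in Appendix B). *Under Assumption 2, for every prior and all $1\le k\le n$,*

$$
G_{n+k}-G_n\le C\,\omega(k/n).
$$

*In case (a), $\omega(\delta)=\delta^\theta$, where $\theta\in(0,1)$ depends only on $r,M,c$. In case (b), $\omega(\delta)=\delta\log^{2d}(e/\delta)$. Moreover, (1) holds with $A/n$ replaced by $C\omega(1/n)$.*

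The first statement does not follow by summing the second over $k$ steps. Its proof compares the deletion of many samples with a small tilt of the remaining ones.

## 4 BICs for Over-Parameterized Prediction

In this section either assumption may hold, with $\omega(\delta)=\delta$ under Assumption 1. Consider the conditional marginal likelihood criterion [11, 12],

$$
\hat G_{n,k}\triangleq\frac{n\,\mathrm{BIC}^-_n-(n-k)\,\mathrm{BIC}^-_{n-k}}k
=-\frac1k\log\frac{m(Z^n)}{m(Z^{n-k})}.
$$

Unlike the penalty in $\mathrm{AIC}^+$, it does not involve the unknown $P_Z$. Since it looks backward along the learning curve, it could miss a peak located at $n$. Our bounds exclude this failure.

**Theorem 3** (proved in Appendix C). *For $1\le k\le n/2$, with probability at least $1-\eta$,*

$$
G_n\le\hat G_{n,k}+C\omega(k/n)+\frac{B\sqrt{2n\log(1/\eta)}}k .
$$

*For $1\le k\le N/2$,*

$$
\frac1N\sum_{n=N}^{2N-1}\mathbb E\,|\hat G_{n,k}-G_n|
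\le C\Big(\omega(k/N)+\frac{\sqrt N}k\Big).
$$

Under Assumption 1, the choice $k\asymp n^{3/4}$ gives errors of order $n^{-1/4}$, whatever the number of parameters.

Analyses of the proportional regime often obtain a test loss by differentiating a limiting free energy. Our bounds justify this step under misspecification.

**Corollary 2** (proved in Appendix C). *Let a sequence of problems indexed by $p$ satisfy Assumption 1 or 2 with common constants. Suppose $F^{(p)}_{\lfloor\alpha p\rfloor}/p\to f(\alpha)$ on an open subinterval of $(0,\infty)$. Then $G^{(p)}_{\lfloor\alpha p\rfloor}\to f'(\alpha)$ wherever $f$ is differentiable, and hence for almost every $\alpha$ in that interval.*

## 5 Sharpness and Discussion

**Which pairs of curves occur.** Consider log-loss for the binary model

$$
P(y|x;w)=\tfrac12(1+y\,x^\top w),\qquad w\in[-1,1]^p,\quad y\in\{\pm1\}. \tag{5}
$$

The input is $x=Te_I$, where $e_I$ is a coordinate vector and $T$ is uniform on $[0,1/2]$, independently of $V=(I,Y)$. Assumption 1 holds with $B=\log4$, $\lambda=2$ and $A=1/3$.

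**Theorem 4** (proved in Appendix D). *There are absolute constants $c_*>0$ and $R_*$ such that, for every $\varepsilon>0$, the following holds for some $L=L(\varepsilon)$. Let $N\le n_0<\dots<n_K\le2N$ be integers with $n_j-n_{j-1}\ge L\sqrt N$. Let $\gamma_j,r_j$ be any numbers satisfying*

$$
|\gamma_j-\log2|\le c_*,\qquad |r_j-R_*|\le c_*,\qquad
\gamma_j-\gamma_{j-1}\le c_*\frac{n_j-n_{j-1}}N .
$$

*Then there are a dimension $p$, a law of $(I,Y)$ and a prior for (5) such that*

$$
|G_{n_j}-\gamma_j|\le\varepsilon,\qquad |R_{n_j}-r_j|\le\varepsilon
\qquad\text{for all } j.
$$

Taking $\gamma_j$ to increase at the maximal rate shows that the order $1/n$ in (1) is optimal. Taking $r_j=R_*+(-1)^jc_*$ and $\varepsilon=c_*/2$ shows that the order $\sqrt N$ in (4) is optimal. In particular, AIC can have order $\sqrt N$ peaks while the predictive loss stays nearly constant.

**Necessity of continuity.** For discrete data, the inequality can fail by a constant at each step.

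**Theorem 5** (proved in Appendix E). *There are a constant $b>0$, a loss with values in $\{0,b\}$ and a data distribution with the following properties. For every $N$, some prior satisfies*

$$
\sum_{n=N}^{2N-1}|G_{n+1}-G_n|\ge\frac{bN}3 .
$$

*For all even $n$ and $k$ with $2\le k\le n$, some prior satisfies $G_n-\mathbb E\hat G_{n,k}\ge b/6$.*

By Theorem 2, these oscillations are impossible for large $N$ once the samples receive independent weights uniform on $[1-\eta,1]$, for any fixed $\eta>0$.

**Limitations.** Our bounds concern risks averaged over training sets, as functions of $n$ for a fixed model. They do not compare different widths at fixed $n$. They require bounded losses, so the unbounded Gaussian RF model of [1] is not covered as stated. For homogeneous networks, the constants deteriorate when the input norm concentrates. We do not claim that the rates in Theorem 2 are optimal. Finally, the oscillations in Theorem 5 cancel over short windows. We leave open whether a locally averaged form of (3) holds for every bounded loss.

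## Appendix A: Proof of Theorem 1

Fix $w_0\in\mathcal W$. In this appendix and the next, we replace $\ell(w,z)$ by $\ell(w,z)-\ell(w_0,z)$. This leaves the posterior unchanged and shifts all $G_n$ by the same constant. We keep $L_P$ and $R_n$ defined by the original loss. Now $\ell(w,v,0)=0$, $|\ell|\le B$ and $|\dot\ell|\le2\lambda$.

**Integration by parts.** Set $\kappa(v,t)=H(t|v)/\rho(t|v)$ where $\rho>0$, and $\kappa=0$ elsewhere. Since $A<\infty$, we have $\lambda H=0$ almost everywhere on $\{\rho=0\}$. Moreover,

$$
\mathbb E[\kappa^2\lambda^2]=A,\qquad \mathbb E\int\lambda|H|\,dt\le\sqrt A .
$$

For almost every $v$ and every measurable $\chi$ bounded by a multiple of $\lambda(v,\cdot)$, Fubini's theorem gives

$$
\mathbb E\Big[\int_0^T\chi(s)\,ds\,\Big|\,v\Big]
=\int H(s|v)\chi(s)\,ds
=\mathbb E[\kappa(v,T)\chi(T)\,|\,v]. \tag{6}
$$

Define the scores

$$
X_i(w)=\kappa(Z_i)\,\dot\ell(w,Z_i),\qquad \bar X=\frac1{n+1}\sum_{i=1}^{n+1}X_i .
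$$

A variable confined to an interval of length $2\lambda$ has variance at most $\lambda^2$. Therefore $\mathbb E\,\mathrm{Var}_{n+1}(X_1)\le A$.

**The second difference of $F_n$.** Condition on $Z^{n-1},V_n,V_{n+1}$. Write $f_t=e^{-\ell(\cdot,V_n,t)}$ and $\tilde f_u=e^{-\ell(\cdot,V_{n+1},u)}$, and put

$$
\Psi(t,u)=\log\langle f_t\tilde f_u\rangle_{n-1}-\log\langle f_t\rangle_{n-1}-\log\langle\tilde f_u\rangle_{n-1}.
$$

Then

$$
\mathbb E\,\Psi(T_n,T_{n+1})=-(G_{n-1}+G_n)+2G_{n-1}=G_{n-1}-G_n .
$$

The function $\Psi$ vanishes on both axes. Applying the fundamental theorem of calculus first in $t$ and then in $u$ gives

$$
\Psi(t,u)=\int_0^t\!\!\int_0^u
\mathrm{Cov}_{s,s'}\big(\dot\ell(\cdot,V_n,s),\,\dot\ell(\cdot,V_{n+1},s')\big)\,ds'\,ds .
$$

Here $\mathrm{Cov}_{s,s'}$ is taken under the posterior whose last two samples are $(V_n,s)$ and $(V_{n+1},s')$. The integrand is bounded in absolute value by $\lambda(V_n,s)\lambda(V_{n+1},s')$. Applying (6) in each variable and using exchangeability,

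$$
G_{n-1}-G_n=\mathbb E\,\mathrm{Cov}_{n+1}(X_1,X_2). \tag{7}
$$

**The increment of $R_n$.** Let $h:\mathcal W\to[0,1]$ be a fixed measurable function. Conditionally on $Z^n,V_{n+1}$, put

$$
\varphi(t)=\frac{\langle h\tilde f_t\rangle_n}{\langle\tilde f_t\rangle_n}.
$$

Then $\varphi(0)=\langle h\rangle_n$ and $\varphi(T_{n+1})=\langle h\rangle_{n+1}$. The function $\varphi$ is Lipschitz, and its derivative is minus the posterior covariance of $h$ and $\dot\ell(\cdot,V_{n+1},t)$. By (6) and exchangeability,

$$
\Delta\triangleq\mathbb E\langle h\rangle_{n+1}-\mathbb E\langle h\rangle_n
=-\mathbb E\,\mathrm{Cov}_{n+1}(h,\bar X). \tag{8}
$$

**Combining the identities.** Since $\mathrm{Var}_{n+1}(h)\le1/4$, Cauchy–Schwarz gives

$$
4\big(\mathbb E\,\mathrm{Cov}_{n+1}(h,\bar X)\big)^2
\le\frac{n+1}n\,\mathbb E\,\mathrm{Var}_{n+1}(\bar X)
=\mathbb E\,\mathrm{Cov}_{n+1}(X_1,X_2)+\frac{\mathbb E\,\mathrm{Var}_{n+1}(X_1)}n. \tag{9}
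$$

By (7)–(9), $4\Delta^2+G_n-G_{n-1}\le A/n$. Taking $h=L_P/B$ proves the first statement. Taking the supremum over indicators $h$ proves the second. ∎

## Appendix B: Proof of Theorem 2

By Cauchy's estimate, we may decrease $r$ so that $|\operatorname{Im}\ell|\le\pi/8$ on $\Omega=\Omega_r$, uniformly in $w,v$. Every posterior average of $f_t$, $\tilde f_u$ or $f_t\tilde f_u$ then has real part bounded below by a positive constant. Consequently, the functions $\Psi$ and $\varphi$ of Appendix A are analytic and bounded by $C$ on $\Omega^2$ and $\Omega$, respectively, for every prior.

### B.1 Approximate Integration by Parts

For fixed $v$, write $\Lambda\phi=\mathbb E[\phi(T)|v]-\phi(0)$.

**Lemma 1.** *For every $\varepsilon\in(0,1]$ there is a bounded measurable real function $\kappa(v,t)$ with $\mathbb E[\kappa^2|v]\le2a(\varepsilon)$ and*

$$
\big|\Lambda\phi-\mathbb E[\kappa(v,T)\phi'(T)|v]\big|\le C\varepsilon\sup_\Omega|\phi|
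$$

*for all bounded analytic $\phi$ on $\Omega$. Here $a(\varepsilon)\ge1$ equals $C\varepsilon^{-\gamma}$ for some $\gamma>0$ in case (a), and $C\log^{2d}(e/\varepsilon)$ in case (b).*

*Proof.* Let $\mathcal H$ be the real Hilbert space of square-integrable analytic functions on $\Omega$ that are real on the real axis, with norm $\|\cdot\|$. Let $\|\cdot\|_v$ be the $L^2$ norm under the law of $T$ given $v$. Interior estimates give $|\phi'|,|\phi''|\le C\|\phi\|$ on $\Omega_{r/2}$. We first show that

$$
\sup_{[0,1]}|\phi'|\le\varepsilon\|\phi\|+\sqrt{a(\varepsilon)}\,\|\phi'\|_v. \tag{10}
$$

Normalize $\|\phi\|=1$.

In case (a), let $I$ be the given interval and $s=\sup_I|\phi'|$. The bound on $\phi''$ shows that $|\phi'|\ge s/2$ on a subinterval of $I$ of length at least $s/C$. Hence $s^3\le C\|\phi'\|_v^2$.

The two-constants theorem [18] states that an analytic function bounded by $C$ on $\Omega_{r/2}$ and by $s\le C$ on $I$ is bounded at $\zeta$ by $s^{\alpha(\zeta)}C^{1-\alpha(\zeta)}$. Here $\alpha(\zeta)$ is the harmonic measure of $I$ in $\Omega_{r/2}\setminus I$. On $[0,1]$ it is at least some $\alpha\in(0,1)$. This bound is uniform in $I$, since $I$ contains one of finitely many fixed intervals of length $c/2$. Therefore

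$$
\sup_{[0,1]}|\phi'|\le C\|\phi'\|_v^{2\alpha/3}
\le\varepsilon+C\varepsilon^{1-3/(2\alpha)}\|\phi'\|_v ,
$$

which is (10).

In case (b), Bernstein's approximation theorem [19] gives a polynomial $P$ of degree at most $k$ with $\sup_{[0,1]}|\phi'-P|\le Cq^k$, where $q<1$ depends only on $r$. Markov's inequality [19] states that $\sup|P'|\le2k^2\sup|P|$ on $[0,1]$. Thus $|P|\ge\frac12\sup|P|$ on an interval of length $1/(4k^2)$, which has conditional probability at least $k^{-2d}/C$. It follows that $\sup|P|\le Ck^d\|P\|_v$, and so

$$
\sup_{[0,1]}|\phi'|\le Ck^d(\|\phi'\|_v+q^k).
$$

Taking $k=\lceil C\log(e/\varepsilon)\rceil$ proves (10).

Now equip $\mathcal H$ with the equivalent inner product

$$
[\phi,\psi]_v=2\varepsilon^2(\phi,\psi)_{\mathcal H}+2a(\varepsilon)\,\mathbb E[\phi'(T)\psi'(T)|v].
$$

By (10), $|\Lambda\phi|^2\le[\phi,\phi]_v$. The Riesz theorem gives $\psi_v$ with $\Lambda\phi=[\phi,\psi_v]_v$ and $[\psi_v,\psi_v]_v\le1$.

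Set $\kappa(v,t)=2a(\varepsilon)\psi_v'(t)$. Then $\mathbb E[\kappa^2|v]\le2a(\varepsilon)$, and the error is $2\varepsilon^2|(\phi,\psi_v)_{\mathcal H}|\le\sqrt2\,\varepsilon\|\phi\|$. Since $\|\psi_v\|\le1/\varepsilon$, the function $\kappa$ is bounded. It is measurable because $\psi_v$ solves a uniformly coercive linear equation with measurable coefficients in a separable space.

Finally, every bounded analytic $\phi$ equals $\phi_1+i\phi_2$ with $\phi_1,\phi_2\in\mathcal H$ bounded by $\sup_\Omega|\phi|$. This completes the proof. ∎

### B.2 One Step

Fix $\varepsilon$, write $a=a(\varepsilon)$, and define $X=\kappa\dot\ell$ using Lemma 1. Then $\mathbb E\sup_w|X|^2\le Ca$.

Let $\mathcal K\phi=\mathbb E[\kappa\phi'(T)|v]$ and $\mathcal E=\Lambda-\mathcal K$. Applying the lemma to $\varphi$ shows that (8) holds with error $O(\varepsilon)$. For the two variables of $\Psi$,

$$
\Lambda\otimes\Lambda-\mathcal K\otimes\mathcal K
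=\mathcal E\otimes\Lambda+\Lambda\otimes\mathcal E-\mathcal E\otimes\mathcal E .
$$

Applying any of these functionals in one variable preserves analyticity in the other. Each term on the right, applied to $\Psi$, is therefore $O(\varepsilon)$. So (7) also holds with error $O(\varepsilon)$. Since $|\Delta|\le1$, inequality (9) gives

$$
4\Delta^2+G_n-G_{n-1}\le C\omega_0(1/n),
\qquad \omega_0(\delta)\triangleq\inf_{0<\varepsilon\le1}\{\varepsilon+\delta a(\varepsilon)\}. \tag{11}
$$

The function $\omega_0$ is nondecreasing, and $\omega_0(\delta)\ge\delta$. For $\delta\le1$, in case (a) we have $\omega_0(\delta)\le C\delta^{2\theta}$ with $2\theta=1/(1+\gamma)$. In case (b), $\omega_0(\delta)\le C\delta\log^{2d}(e/\delta)$. This proves the last statement of the theorem.

### B.3 Many Steps

**Lemma 2.** *Let $m\ge1$, $j=\lceil m/2\rceil$, $u\in(0,1]$ and $J\sim\mathrm{Bin}(j,u)$. Then $G_m\le\mathbb E\,G_{m-J}+C\omega_0(u)$.*

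*Proof.* For a nonzero finite measure $\mu$ on $\mathcal W$, put $\Phi(\mu)=\log\mu(\mathcal W)$. Define operators on functionals of $\mu$ by

$$
(U_s\Theta)(\mu)=\mathbb E\,\Theta\big(e^{-\ell(\cdot,Z)-sX(\cdot,Z)}\mu\big),
\qquad U=U_0,\qquad Q_u=(1-u)U+u\,\mathrm{Id}.
$$

Thus $U_s$ adds a tilted sample, and $Q_u$ adds an ordinary sample with probability $1-u$. These operators commute and contract the supremum norm over $\mu$.

Let $\mu^z$ be the probability measure proportional to $e^{-\ell(\cdot,z)}\mu$. Apply Lemma 1 to $\phi(t)=\Phi(e^{-\ell(\cdot,v,t)}\mu)-\Phi(\mu)$ and average over $v$. This gives

$$
\Big|(U-\mathrm{Id})\Phi(\mu)+\mathbb E\int X(w,Z)\,\mu^Z(dw)\Big|\le C\varepsilon. \tag{12}
$$

By Hoeffding's lemma, $\log\int e^{-sX}d\mu^z+s\int X\,d\mu^z$ lies between $0$ and $\frac12s^2\sup_w|X|^2$. Hence

$$
\|U_s\Phi-U\Phi-s(U-\mathrm{Id})\Phi\|_\infty\le C(|s|\varepsilon+s^2a).
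$$

We have $Q_u=U-u(U-\mathrm{Id})$, so

$$
Q_u\big(U+u(U-\mathrm{Id})\big)=U^2-u^2(U-\mathrm{Id})^2 .
$$

Also $\|(U-\mathrm{Id})^2\Phi\|_\infty\le2B$. With $e_u=C(u\varepsilon+u^2a)$, we obtain

$$
\|U_{-u}\Phi-Q_u\Phi\|_\infty\le e_u,\qquad
\|Q_uU_u\Phi-U^2\Phi\|_\infty\le e_u .
$$

Put $\Gamma(s,u)=(U^{m+1-2j}U_s^jQ_u^j\Phi)(\pi)$. Replacing the commuting factors one at a time gives

$$
|\Gamma(u,u)-\Gamma(0,0)|\le je_u,\qquad
|\Gamma(-u,0)-\Gamma(0,u)|\le je_u. \tag{13}
$$

As an expected log-partition function, $\Gamma$ is convex in $s$. Therefore

$$
\Gamma(u,u)\ge\Gamma(0,u)+u\,\partial_s\Gamma(0,u),\qquad
\Gamma(-u,0)\ge\Gamma(0,0)-u\,\partial_s\Gamma(0,0).
$$

Adding these and using (13),

$$
\partial_s\Gamma(0,u)-\partial_s\Gamma(0,0)\le 2je_u/u .
$$

At $s=0$, each of the $j$ tilted samples is accompanied by $m-J$ other samples. So (12) gives $\partial_s\Gamma(0,u)=-j\,\mathbb EG_{m-J}+O(j\varepsilon)$, and likewise $\partial_s\Gamma(0,0)=-jG_m+O(j\varepsilon)$. Thus $G_m-\mathbb EG_{m-J}\le C(\varepsilon+ua)$. Optimizing over $\varepsilon$ proves the lemma. ∎

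It remains to remove the binomial average. Fix $n$, and for $k\le n$ put

$$
D(k)=\max_{0\le i\le k}(G_{n+i}-G_n)\ge0 .
$$

For $3k/4<i\le k$, apply Lemma 2 with $m=n+i$ and $u=i/(2j)\le k/n$. Then $\mathbb EJ=i/2$. By Chernoff's bound, $i/4\le J\le i$ except with probability $2e^{-i/16}$. On that event, $n\le m-J\le n+3k/4$. Hence

$$
D(k)\le D(\lfloor3k/4\rfloor)+C\omega_0(k/n)+2Be^{-3k/64}.
$$

Iterate until the argument is at most $k_0=\lceil C\log(en)\rceil$, with $C$ chosen so that the exponential terms total $O(1/n)$. Then apply (11) at each remaining step. This yields

$$
D(k)\le C\sum_{l\ge0}\omega_0\big((3/4)^lk/n\big)+C\min(k,k_0)\,\omega_0(1/n).
$$

The series is at most $C\omega(k/n)$ in both cases. In case (a), the last term is at most $Cn^{-2\theta}\log(en)\le C(k/n)^\theta$.

In case (b), the last term is at most $C\min(k,k_0)\log^{2d}(en)/n$. If $k\le\sqrt n$, use $\log(en)\le2\log(en/k)$. If $k>\sqrt n$, use $k_0\log^{2d}(en)\le Ck$. Either way it is at most $C\omega(k/n)$. ∎

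## Appendix C: Proofs of Theorem 3 and Corollary 2

We have $\mathbb E\hat G_{n,k}=\frac1k\sum_{i=1}^kG_{n-i}$. Each of our moduli satisfies $\omega(\delta')\le C\omega(\delta)$ for $\delta'\le2\delta\le1$. Therefore (3) or Theorem 2 gives

$$
b_n\triangleq\mathbb E\hat G_{n,k}-G_n\ge-C\omega(k/n). \tag{14}
$$

Changing one sample changes $k\hat G_{n,k}$ by at most $2B$. By the bounded differences inequality, each tail of $\hat G_{n,k}-\mathbb E\hat G_{n,k}$ beyond $s$ has probability at most $\exp(-k^2s^2/(2nB^2))$. Together with (14), this proves the first statement. It also gives $\mathbb E|\hat G_{n,k}-\mathbb E\hat G_{n,k}|\le C\sqrt n/k$.

Telescoping shows that $\sum_{n=N}^{2N-1}b_n\le Bk$. By (14), $|b_n|\le b_n+C\omega(k/N)$ in this range. Since $k/N\le\omega(k/N)$, the second statement follows.

For Corollary 2, bound $G^{(p)}_{\lfloor\alpha p\rfloor}$ from above using the preceding predictive losses, and from below using the following ones. For small $\delta>0$, every limit point $G$ of this sequence satisfies

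$$
\frac{f(\alpha+\delta\alpha)-f(\alpha)}{\delta\alpha}-C\omega(\delta)
\le G\le
\frac{f(\alpha)-f(\alpha-\delta\alpha)}{\delta\alpha}+C\omega(\delta).
$$

Let $\delta\to0$. The function $f$ is $B$-Lipschitz, so it is differentiable almost everywhere. ∎

## Appendix D: Proof of Theorem 4

Split the coordinates into two blocks, of sizes $MN$ and $p_2$, where $M$ is a large absolute integer. With probability $1/2$, the index $I$ is uniform on the first block and $Y$ is a uniform sign. Otherwise $I$ is uniform on the second block and $Y=1$. The prior makes the blocks independent, so their contributions to $G_n$ and $R_n$ add.

**A rising block.** Give the first block i.i.d. uniform signs as its prior. Let $g(i)$ be the expected predictive loss at one of its coordinates after that coordinate has been observed $i$ times. Then $g(0)=\log2$ and $|g(i)-\log2|\le\log2$.

After one observation $(t',y')$, the posterior mean of the coordinate is $t'y'$. So, with $T'$ an independent copy of $T$,

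$$
g(1)-g(0)=-\tfrac12\mathbb E\log(1-T^2T'^2)>0 .
$$

This block contributes $G_n'=\frac12\mathbb Eg(J_n)$ to $G_n$, where $J_n\sim\mathrm{Bin}(n,1/(2MN))$. For $n\le2N$, we have $\mathbb P(J_n>0)\le1/M$. If $M$ is large, then

$$
|G_n'-\tfrac12\log2|\le\frac1M,\qquad
G'_{n+1}-G'_n=\frac{\mathbb E[g(J_n+1)-g(J_n)]}{4MN}\ge\frac{c_0}N,
$$

where $c_0=(g(1)-g(0))/(8M)$. All sign vectors have the same population risk on this block, so its contribution to $R_n$ is an absolute constant $R'$.

**A falling block.** Let $\tau=T\cdot\mathbf 1\{I\text{ is in the second block}\}$ and $\psi(\eta)=\mathbb E\log(1+\eta\tau)$. The function $\psi$ is smooth and strictly concave on $[-1,1]$. It satisfies $\psi(0)=0$, and $\psi'\ge1/10$ on $[-1/2,1/2]$.

The prior on the second block is a mixture of components $j=0,\dots,K$. In component $j$, the coordinates are i.i.d. and uniform on $\{\eta_j-s_j,\eta_j+s_j\}$. On a previously unseen coordinate, this component contributes

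$$
\tfrac12\log2-\psi(\eta_j)\ \text{ to } G_n,\qquad
\tfrac12\log2-\tfrac12[\psi(\eta_j+s_j)+\psi(\eta_j-s_j)]\ \text{ to } R_n .
$$

Define $\eta_j$ by $\psi(\eta_j)=G'_{n_j}+\frac12\log2-\gamma_j$. If $1/M$ and $c_*$ are small, this is possible with $|\eta_j|\le10(1/M+c_*)\le1/2$.

Put $\Delta_*=-\frac12[\psi(1/2)+\psi(-1/2)]>0$ and $R_*=R'+\frac12\log2+\Delta_*/2$. As $s_j$ moves from $0$ to $1/2$, the total Gibbs risk moves continuously from $R_*-\Delta_*/2+O(|\eta_j|)$ to $R_*+\Delta_*/2+O(|\eta_j|)$. Fix $M$ large and then $c_*\le c_0/2$ small. We can then choose $s_j$ so that this risk equals $r_j$.

The hypothesis on $\gamma_j$ gives

$$
d_j\triangleq\psi(\eta_j)-\psi(\eta_{j-1})
\ge(c_0-c_*)\frac{n_j-n_{j-1}}N\ge\frac{c_0L}{2\sqrt N}.
$$

**Selecting component $j$ at sample size $n_j$.** Let $\bar n_i=(n_{i-1}+n_i)/2$. Choose mixture weights with $\pi_i/\pi_{i-1}=e^{-\bar n_id_i}$.

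Except with probability $O(N^2/p_2)$, no second-block coordinate repeats among the first $2N+1$ samples. On this event, the posterior log-odds of component $i$ against component $i-1$ after $n_j$ samples equal

$$
(n_j-\bar n_i)\,d_i+\int_{\eta_{i-1}}^{\eta_i}\xi(\eta)\,d\eta,
\qquad
\xi(\eta)=\sum_{l=1}^{n_j}\Big(\frac{\tau_l}{1+\eta\tau_l}-\psi'(\eta)\Big). \tag{15}
$$

Both $\xi(\eta)$ and $\xi'(\eta)$ are sums of bounded, centered, independent variables. Therefore

$$
\mathbb E\sup_{|\eta|\le1/2}|\xi(\eta)|
\le\mathbb E|\xi(0)|+\int_{-1/2}^{1/2}\mathbb E|\xi'(\eta)|\,d\eta\le C\sqrt N .
$$

With probability at least $1-C/L$, this supremum is at most $L\sqrt N/40$. Since $0<\eta_i-\eta_{i-1}\le10d_i$, the integral in (15) then has absolute value at most $d_iL\sqrt N/4$, simultaneously for all $i$.

On the other hand, $|n_j-\bar n_i|\ge L\sqrt N/2$. So (15) is at least $c_0L^2/8$ for $i\le j$, and at most $-c_0L^2/8$ for $i>j$. For large $L$, component $j$ therefore has posterior mass $1-O(e^{-c_0L^2/8})$.

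All predictive probabilities lie in $[1/4,3/4]$. Hence

$$
|G_{n_j}-\gamma_j|+|R_{n_j}-r_j|\le C\Big(\frac1L+e^{-c_0L^2/8}+\frac{N^2}{p_2}\Big).
$$

Choose $L$ depending only on $\varepsilon$, and then $p_2$ large. ∎

## Appendix E: Proof of Theorem 5

Let $\mathcal W=\mathbb N$, let $Z\in\{0,1\}^{\mathbb N}$ have i.i.d. $\mathrm{Bernoulli}(q)$ coordinates, and let $\ell(w,z)=bz_w$. Choose $q\in(0,1)$ so that

$$
1-q+qe^{-b/2}=e^{-b/4}.
$$

We construct a random prior and then select a realization.

For real $a$, let $(N_j)_{j\in\mathbb Z}$ be independent Poisson variables with means $e^{b(a+j/2)}$. Take $N_j$ hypotheses of unnormalized weight $e^{-bj}$. Their total weight $\mathcal M_a=\sum_jN_je^{-bj}$ is almost surely positive and finite. Indeed, only finitely many $N_j$ with $j<0$ are nonzero, and the remaining sum has finite mean. For $a=1/8$, enumerate these hypotheses by $\mathbb N$ and normalize their weights to obtain the prior.

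Each sample independently moves each hypothesis from level $j$ to level $j+1$ with probability $q$. By Poisson thinning, the new counts are again independent Poisson variables, with $a$ replaced by $a-1/4$. Put $\phi(a)=\mathbb E\log\mathcal M_a$, which is finite as shown below. The average of $G_n$ over the random prior is

$$
\bar G_n=\phi\big(\tfrac18-\tfrac n4\big)-\phi\big(\tfrac18-\tfrac{n+1}4\big).
$$

Shifting the level index gives $\phi(a-1/2)=\phi(a)-b$. Thus $\bar G_n$ has period two, and $\bar G_0+\bar G_1=b$.

We now evaluate $\bar G_0$ for large $b$. Frullani's integral and the Poisson Laplace transform give

$$
\frac{\phi(a)}b=\int_{\mathbb R}\big(e^{-e^{bu}}-e^{-\Xi(u)}\big)\,du,
\qquad
\Xi(u)=\sum_je^{b(a+j/2)}\big(1-e^{-e^{b(u-j)}}\big).
$$

Since $1-e^{-x}$ is within constant factors of $\min(1,x)$, for $b\ge1$ we have

$$
C^{-1}e^{b\zeta(u)}\le\Xi(u)\le Ce^{b\zeta(u)},
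\qquad \zeta(u)=a+\frac{u-\operatorname{dist}(u,\mathbb Z)}2,
$$

with an absolute constant $C$. Because $\zeta(u)-u/2$ is bounded, these estimates justify Fubini's theorem, the finiteness of $\phi$, and dominated convergence as $b\to\infty$.

For $a=\pm1/8$, the function $\zeta$ has a unique zero $u_a$, at which it changes sign. Hence $\phi(a)/b\to-u_a$. The zeros are $u_{1/8}=-1/8$ and $u_{-1/8}=5/8$, so $\bar G_0/b\to3/4$.

Fix $b$ large enough that $\bar G_n\ge2b/3$ for even $n$. Then $\bar G_n\le b/3$ for odd $n$. Averaged over the prior, $\sum_{n=N}^{2N-1}|G_{n+1}-G_n|$ is at least $bN/3$. For even $n$ and $k$, the average of $G_n-\mathbb E\hat G_{n,k}$ equals $\bar G_0-b/2\ge b/6$. In each case some realization of the prior attains at least the average. ∎
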